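# Centrepoints and Operator Scaling from a Single Linear System

Claude

*Autonomous unpublished manuscript*

## Abstract

We generalise Euclidean Radon points so that one system of linear equations does the work of the iterated Radon points algorithm. For any $n$ points in $\mathbb{R}^d$, with $d$ part of the input, this gives a point of Tukey depth at least $n/(2d+2)$ in zero-error $\mathsf{RNC}^2$, and a point of depth $n/d^{1+o(1)}$ in deterministic $\mathsf{NC}$. The randomised bound follows from a more general result: a random solution of a random tensor system is, with constant probability, an $\epsilon$-approximate operator scaling or a certificate that arbitrarily accurate scalings do not exist. Approximate operator scaling and approximate Forster transforms are therefore in zero-error $\mathsf{RNC}^2$ for inverse polynomial $\epsilon$. The number of arithmetic operations is polynomial in the dimensions and $1/\epsilon$ and independent of the bit length. Given a sampling oracle, we obtain parallel algorithms for quasiconcave maximisation and online convex programming in $\mathbb{R}^d$.

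## 1 Introduction

We show that deep points can be found by solving one linear system, and that the same system solves the approximate operator scaling problem. Deep points drive both algorithms of Gärtner and Missura [2014]. A deep point of a sample lies in every convex set containing nearly all of the sample, which makes it a good solution for any quasiconcave objective. A deep point of a belief distribution is a query from which every cut removes much belief.

They find such points with the iterated Radon points algorithm of Clarkson et al. [1996], which in $\mathbb{R}^d$ needs only linear algebra and few parallel rounds. However, its tree has $d^{\Theta(\log d)}$ leaves, and it guarantees depth only $\Omega(n/d^2)$, whereas depth $n/(d+1)$ always exists. Recent sequential algorithms close the gap in depth (Section 5). We obtain the optimal order of depth, polynomial work and polylogarithmic time together.

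A Radon [1921] point is a weighted mean whose weights are the magnitudes of the coefficients in a linear dependence. In Section 2 we tensor each point with a fixed matrix before taking the dependence. Matrices from compressed sensing already give depth $n/d^{1+o(1)}$ in deterministic $\mathsf{NC}$ (Theorem 1).

With large random matrices the dependence does much more. Operator scaling [Gurvits, 2004] asks for changes of basis that make a tuple of matrices isotropic on both sides. It generalises matrix scaling and the Forster [2002] transform, and is usually solved by iterative optimisation. In Section 3 we prove our main result: an $\epsilon$-scaling of a real tuple, or a subspace obstructing accurate scalings, can be read off a random solution of a linear system of size polynomial in the dimensions and $1/\epsilon$ (Theorems 2 and 3). To the best of our knowledge, neither a polylogarithmic parallel time nor a polynomial operation count independent of the bit length was known for this problem.

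In Section 4 we specialise this result to Forster transforms and to points of depth $n/(2d+2)$ (Theorem 4). The consequences for offline and online optimisation are in Section 6. All our results concern Euclidean space, not general convexity spaces.

## 2 Tensor Radon Points

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, $\|\cdot\|$ for the operator norm, and $B^+$ for the pseudoinverse. Throughout, $z_1,\dots,z_n\in\mathbb{R}^d$ are points, not necessarily distinct or in general position.

**Definition 1.** *The* depth *[Tukey, 1975] of $z\in\mathbb{R}^d$ is the minimum of $|\{i \mid f(z_i)\ge 0\}|$ over all affine functions $f$ with $f(z)\ge0$.*

If $z$ has depth $h$, every convex set that misses $z$ misses at least $h$ of the $z_i$. To see this, separate $z$ from the convex hull of the $z_i$ in that set.

**Definition 2.** *Let $a_i=(z_i,1)\in\mathbb{R}^{d+1}$ and $R_1,\dots,R_n\in\mathbb{R}^{k\times m}$. If $x_1,\dots,x_n\in\mathbb{R}^m$ are not all zero and*
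$$\sum_i a_i\,(R_ix_i)^\top=0, \tag{1}$$
*then $\sum_i|x_i|z_i\big/\sum_i|x_i|$ is a* tensor Radon point.

Such a point exists whenever $nm>(d+1)k$. For $k=m=1$, $R_i=1$ and $n=d+2$ it is an ordinary Radon point. In this section $m=1$, and the $R_i$ are the columns of a matrix $R\in\mathbb{R}^{k\times n}$.

**Definition 3.** *$R$ has the* null space property *of order $h$ [cf. Cohen et al., 2009] if $\sum_{i\in I}|y_i|<\sum_{i\notin I}|y_i|$ for all nonzero $y\in\ker R$ and all sets $I$ with $|I|\le h$.*

**Lemma 1.** *If $R$ has the null space property of order $h$, then every tensor Radon point has depth greater than $h$.*

*Proof.* Let $z$ be the point, let $f$ be affine with $f(z)\ge0$, and suppose $I=\{i\mid f(z_i)\ge0\}$ has at most $h$ elements. By (1), both $x$ and the vector with entries $y_i=x_if(z_i)$ lie in $\ker R$. Moreover,
$$\sum_{i\in I}|y_i|-\sum_{i\notin I}|y_i|=\sum_i|x_i|f(z_i)=|x|_1f(z)\ge0 .$$
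Hence $y=0$. But then $x$ is a nonzero kernel vector supported on $I$, a contradiction. ∎

All our linear algebra reduces to matrix powers and characteristic polynomials. Let $B$ be symmetric with characteristic polynomial $\xi^e\psi(\xi)$, where $\psi(0)\ne0$. Then:

- $e$ is the nullity of $B$, and $\psi(B)/\psi(0)$ is the orthogonal projection onto $\ker B$.
- The polynomial $(\psi(0)-\psi(\xi))/(\xi\psi(0))$, evaluated at $B$, agrees with $B^+$ on the range of $B$.
- $B\succeq0$ if and only if $\det(\xi I+B)$ has no negative coefficient.

For matrices of order $N$, these computations take $N^{O(1)}$ arithmetic operations and comparisons in $O(\log^2N)$ rounds. For rational matrices they are in $\mathsf{NC}^2$ [Berkowitz, 1984, Borodin et al., 1983]. A rectangular system $Ex=0$ is handled by taking $B=E^\top E$.

**Theorem 1.** *Given $n$ rational points in $\mathbb{R}^d$, with $d\ge4$ part of the input, a point of depth at least $n\big/\big(d\,2^{O((\log\log d)^3)}\big)$ can be computed in deterministic $\mathsf{NC}$.*

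*Proof.* We use the explicit lossless expanders of Capalbo et al. [2002, Section 7]. For some constant $c_0>0$ and all integers $1\le\tau\le\nu$, they construct a bipartite multigraph with $2^\nu$ left vertices, $k=2^{\nu-\tau}$ right vertices and left degree $\Delta=2^{O(\log^3(\tau+1))}$. Every set $I$ of at most $c_0k/\Delta$ left vertices has at least $\frac78\Delta|I|$ neighbours, and each edge is computable in time polynomial in $\nu$.

If $n\le d+1$, return $z_1$. Otherwise let $\nu=\lceil\log_2n\rceil$ and let $k$ be the largest power of two strictly below $n/(d+1)$. Then $k\ge n/(2d+2)$ and $2^\tau\le4(d+1)$. Keep $n$ left vertices, let $R$ be the adjacency matrix with multiplicities, and return a tensor Radon point. By Lemma 1 it suffices to verify the null space property of order $h=\lfloor c_0k/(2\Delta)\rfloor$. This is trivial for $h=0$. For $h\geq 1$ we follow Berinde et al. [2008].

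Let $Ry=0$ and order the indices so that $|y_1|\ge|y_2|\ge\cdots$. Split them into consecutive blocks $I_0,I_1,\dots$ of size $h$, the last possibly smaller. Give each edge leaving $i$ the weight $|y_i|$. At each neighbour of $I_0$, mark one edge whose left end has the smallest index. As $Ry=0$, the marked edges weigh no more than the unmarked edges entering the same vertices.

For $j\le h$, at least $\frac78\Delta j$ marked edges leave $\{1,\dots,j\}$. By summation by parts, the marked edges weigh at least $\frac78\Delta|y_{I_0}|_1$. The unmarked edges leaving $I_0$ therefore weigh at most $\frac18\Delta|y_{I_0}|_1$. For $l\ge1$, the expansion of $I_0\cup I_l$ shows that at most $\Delta h/4$ edges join $I_l$ to neighbours of $I_0$. Each weighs at most $|y_{I_{l-1}}|_1/h$. Altogether $\frac34|y_{I_0}|_1\le\frac14|y|_1$, so any $h$ coordinates carry at most a third of $|y|_1$. ∎

## 3 Scaling by Random Linear Equations

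In this section we fix matrices $A_1,\dots,A_s\in\mathbb{R}^{p\times q}$ and $\epsilon\in(0,1)$, and write $\Phi(P)=\sum_jA_jPA_j^\top$. We first define the problem and the algorithm, and then prove one inequality from which the guarantees follow.

**Definition 4.** *An* $\epsilon$-scaling *is a matrix $P\succ0$ with $\Phi(P)\succ0$ such that the matrices $B_j=\Phi(P)^{-1/2}A_jP^{1/2}$, for which $\sum_jB_jB_j^\top=I$, also satisfy*
$$(1-\epsilon)\tfrac pq\,I\preceq\sum_jB_j^\top B_j\preceq(1+\epsilon)\tfrac pq\,I .$$
*A subspace $V\subseteq\mathbb{R}^q$ is* shrunk *if $\dim\sum_jA_jV<\frac pq\dim V$.*

A shrunk subspace rules out $\epsilon$-scalings for all $\epsilon<1/(pq)$. Indeed, for the orthogonal projection $\Pi$ onto $P^{-1/2}V$, a scaling would give
$$(1-\epsilon)\tfrac pq\dim V\le\sum_j|B_j\Pi|^2\le\dim\sum_jA_jV\le\tfrac pq\dim V-\tfrac1q .$$

**Definition 5.** *The* leverage matrix *of $X\in\mathbb{R}^{q\times m}$ is*
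$$\Lambda(X)=\sum_jX^\top A_j^\top\,\Phi(XX^\top)^+A_jX .$$
*A nonzero $X$ is* $\epsilon$-balanced *if*

*(a) $\|\Lambda(X)\|\le(1+\epsilon/q)\,p/q$, and*

*(b) $\operatorname{rank}X=q$ or $\operatorname{rank}\Phi(XX^\top)<\frac pq\operatorname{rank}X$.*

If $V$ is the column space of $X$, then $\Phi(XX^\top)$ has range $\sum_jA_jV$. Also $\operatorname{tr}\Lambda(X)=\operatorname{rank}\Phi(XX^\top)$, and $\Lambda(X)$ is unchanged when $X$ is multiplied by a nonzero scalar. Each summand of $\Lambda(X)$ has norm at most one, because $A_jXX^\top A_j^\top\preceq\Phi(XX^\top)$.

**Lemma 2.** *If $X$ is $\epsilon$-balanced, then its column space is shrunk or $P=XX^\top$ is an $\epsilon$-scaling.*

*Proof.* If the column space is not shrunk, (b) gives $\operatorname{rank}X=q$, and hence $\operatorname{rank}\Phi(P)=p$. Write $X=P^{1/2}O$ with $OO^\top=I$. Then $\Lambda(X)=O^\top(\sum_jB_j^\top B_j)O$. The $q$ eigenvalues of $\sum_jB_j^\top B_j$ sum to $p$ and, by (a), are at most $(1+\epsilon/q)p/q$. So each is at least $(1-\epsilon)p/q$. ∎

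We call a matrix *Gaussian* if its entries are independent standard normal variables. The **random kernel algorithm** has positive integer parameters $k,m$ with $qm>pk$. It draws independent Gaussian matrices $G_1,\dots,G_s\in\mathbb{R}^{k\times m}$ and $Z\in\mathbb{R}^{q\times m}$. It returns the orthogonal projection of $Z$ onto the space of solutions $X\in\mathbb{R}^{q\times m}$ of
$$\sum_jA_jXG_j^\top=0 . \tag{2}$$
The minors of this system are polynomials in the $G_j$, so the dimension of the solution space is almost surely constant. We denote it by $t+1$, and note that $qm-pk\le t+1\le qm$.

**Theorem 2.** *Let $K=sk+qt$. With probability at least $9/10$, the output $X$ of the random kernel algorithm is nonzero and the matrix $\Psi(X)=k\Lambda(X)+t\,X^\top X/|X|^2$ satisfies*
$$\|\Psi(X)\|\le m+16q\sqrt K .$$

The proof estimates the length of one random vector in two ways. One estimate is governed by $m$ and the other by $\Psi(X)$. We use four standard facts.

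- **(F1)** Let $G\in\mathbb{R}^{K\times m}$ be Gaussian with $K\ge m$. By rotation invariance, $D=(G^\top G)^{1/2}$ and $Q=GD^{-1}$ are independent. For fixed $U\in\mathbb{R}^{m\times\rho}$ with orthonormal columns, $(U^\top D^{-2}U)^{-1}$ is distributed as $F^\top F$ for a Gaussian $F\in\mathbb{R}^{(K-m+\rho)\times\rho}$ [Muirhead, 1982, Theorem 3.2.11].
- **(F2)** For $N\ge\rho$, the least singular value of a Gaussian $N\times\rho$ matrix is at least $\sqrt N-\sqrt\rho-u$ with probability at least $1-e^{-u^2/2}$ [Davidson and Szarek, 2001].
- **(F3)** A 1-Lipschitz function of a standard normal vector exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$.
- **(F4)** A polynomial $f$ of degree at most $j$ in jointly normal variables satisfies $\mathbb{E}f^4\le9^j(\mathbb{E}f^2)^2$ [Janson, 1997, Chapter 5].

We first give another description of the output. Add to (2) the $t$ equations $\operatorname{tr}(XH_l^\top)=0$, where $H_1,\dots,H_t\in\mathbb{R}^{q\times m}$ are further independent Gaussian matrices. Given the $G_j$, the solutions of the extended system almost surely form a line, uniformly distributed among the lines in the solution space of (2). The line spanned by the output has the same distribution. Since $\Psi(X)$ depends only on this line, we may take $X$ to be the projection of $Z$ onto the solutions of the extended system. It is almost surely nonzero.

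Stack all $G_j$ and $H_l$ into one Gaussian matrix $G\in\mathbb{R}^{K\times m}$, and write the extended system as $E_GX=0$, where
$$E_GX=\Big(\sum_jA_jXG_j^\top,\ \operatorname{tr}(XH_1^\top),\dots,\operatorname{tr}(XH_t^\top)\Big).$$
**The vector $E_GX$ is a fixed linear function of the product $XG^\top$.** Both estimates rest on this observation. Since $\|\Psi(X)\|\le ks+t\le K$, the theorem is trivial for $K\le m$, so we assume $K>m$.

**Lemma 3.** *With probability at least $1-e^{-9/2}$, every unit vector $\theta$ in the row space of $X$ satisfies $|G\theta|\ge\sqrt{K-m}-\sqrt q-3$.*

*Proof.* Write $G=QD$ as in (F1). As $XG^\top=(XD)Q^\top$, the matrix $XD$ spans the kernel of $E_Q$. Its row space is therefore determined by $Q$. Choose an orthonormal basis $U\in\mathbb{R}^{m\times\rho}$ of this row space as a function of $Q$. Then $1\le\rho\le q$, and $U$ is independent of $D$.

The row space of $X$ consists of the vectors $\theta=D^{-1}Uy$ with $y\in\mathbb{R}^\rho$. For these, $|G\theta|=|y|$ and $|\theta|^2=y^\top U^\top D^{-2}Uy$. So the minimum of $|G\theta|^2/|\theta|^2$ is the least eigenvalue of $(U^\top D^{-2}U)^{-1}$. Condition on $Q$ and apply (F1) and (F2) with $u=3$. ∎

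For the second estimate we condition on $X$ instead. To avoid any assumption on ranks, we regularise. For $\kappa>0$ let
$$\Psi_\kappa(X)=k\sum_jX^\top A_j^\top\big(\Phi(XX^\top)+\kappa^2I\big)^{-1}A_jX+\frac{t\,X^\top X}{|X|^2+\kappa^2}.$$
This matrix is continuous in $X$, and its range lies in the row space of $X$. For $X\neq0$ it increases to $\Psi(X)$ as $\kappa\downarrow0$, because the columns of each $A_jX$ lie in the range of $\Phi(XX^\top)$.

**Lemma 4.** *Fix $\kappa>0$. With probability at least $1-3e^{-4}$, some unit eigenvector $\theta$ for the largest eigenvalue of $\Psi_\kappa(X)$ satisfies*
$$|G\theta|\le\sqrt{K-\|\Psi_\kappa(X)\|}+4q .$$

*Proof.* Let $\mathcal G$ be the set of pairs $(G,X)$ for which such a $\theta$ exists. It is closed, by continuity of $\Psi_\kappa$ and compactness of the sphere. For $0<\sigma\le\kappa$ put
$$X_\sigma=(I+\sigma^{-2}E_G^\top E_G)^{-1/2}Z .$$
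Then $X_\sigma\to X$ as $\sigma\to0$. As $\mathcal G$ is closed, it suffices to show $\Pr[(G,X_\sigma)\notin\mathcal G]\le3e^{-4}$ for each such $\sigma$.

*The conditional law.* The joint density of $(G,X_\sigma)$ at $(G,Y)$ is proportional to
$$J(G)\exp\Big(-\frac{|G|^2+|Y|^2+\sigma^{-2}|E_GY|^2}{2}\Big),\qquad J(G)=\det(I+\sigma^{-2}E_G^\top E_G)^{1/2}.$$
Condition on $X_\sigma=Y\ne0$. Let $\gamma$ be the centred normal law with density proportional to $\exp(-(|G|^2+\sigma^{-2}|E_GY|^2)/2)$. The conditional law of $G$ is $\gamma$ reweighted by $J$. Fix a unit eigenvector $\theta$ for the largest eigenvalue of $\Psi_\kappa(Y)$ that lies in the row space of $Y$. If $\Psi_\kappa(Y)=0$, any unit vector in that row space will do.

*Without the weight.* Let $B=[A_1Y,\dots,A_sY]$, so that $BB^\top=\Phi(YY^\top)$. For $i\le k$, concatenate the $i$th rows of $G_1,\dots,G_s$ into a vector $g_i\in\mathbb{R}^{sm}$. Then
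$$|E_GY|^2=\sum_i|Bg_i|^2+\sum_l\operatorname{tr}(YH_l^\top)^2 .$$
Under $\gamma$, each $g_i$ therefore has covariance $I-B^\top(BB^\top+\sigma^2I)^{-1}B$. Each $H_l$ has covariance $I-\operatorname{vec}(Y)\operatorname{vec}(Y)^\top/(|Y|^2+\sigma^2)$. Summing the variances of the $K$ entries of $G\theta$ gives
$$\mathbb{E}_\gamma|G\theta|^2=K-\theta^\top\Psi_\sigma(Y)\theta\le K-\|\Psi_\kappa(Y)\| .$$
The covariance of $\gamma$ is at most $I$. By (F3), the event
$$\mathcal B=\Big\{|G\theta|>\sqrt{K-\|\Psi_\kappa(Y)\|}+4q\Big\}$$
has $\gamma(\mathcal B)\le e^{-8q^2}$.

*The weight has low degree.* Let $\Pi$ be the orthogonal projection of $\mathbb{R}^m$ onto the row space of $Y$. Split $G$ into $G'=G\Pi$ and $G''=G-G'$. Since $E_GY=E_{G'}Y$, these parts are independent under $\gamma$. Since $G\theta=G'\theta$, the event $\mathcal B$ depends only on $G'$. We now condition on $G''$ as well.

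For any $W\in\mathbb{R}^{q\times m}$, the vector $E_{G'}W$ depends only on $W\Pi$. Hence $E_{G'}$ has rank at most $q^2$. Every minor of $E_{G''}+\xi E_{G'}$ thus has degree at most $q^2$ in the scalar $\xi$. As this holds for all $G'$, every minor of $E_G$ is a polynomial of degree at most $q^2$ in $G'$.

By the Cauchy–Binet formula, $J^2=\sum_if_i^2$, where the $f_i$ are the minors of $E_G/\sigma$ of all orders, including the empty minor $1$. Take expectations over $G'$ under $\gamma$. The triangle inequality and (F4) give
$$(\mathbb{E}J^4)^{1/2}\le\sum_i(\mathbb{E}f_i^4)^{1/2}\le3^{q^2}\,\mathbb{E}J^2 .$$
Together with Hölder's inequality $\mathbb{E}J^2\le(\mathbb{E}J)^{2/3}(\mathbb{E}J^4)^{1/3}$, this yields $(\mathbb{E}J^2)^{1/2}\le3^{q^2}\mathbb{E}J$. By Cauchy–Schwarz, the conditional probability of $\mathcal B$ is
$$\frac{\mathbb{E}[J\mathbf 1_{\mathcal B}]}{\mathbb{E}J}\le3^{q^2}\gamma(\mathcal B)^{1/2}\le(3e^{-4})^{q^2}\le3e^{-4}.$$
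Outside $\mathcal B$ we have $(G,Y)\in\mathcal G$. Averaging over $G''$ and $Y$ completes the proof. ∎

*Proof of Theorem 2.* Fix $\kappa>0$ and let $\varphi=\|\Psi_\kappa(X)\|$. The conclusions of Lemmas 3 and 4 hold together with probability at least $1-e^{-9/2}-3e^{-4}>9/10$. Suppose they hold and $\varphi>m$. The eigenvector of Lemma 4 then lies in the row space of $X$, so
$$\sqrt{K-m}-\sqrt{K-\varphi}\le\sqrt q+3+4q\le8q .$$
Multiplying by $\sqrt{K-m}+\sqrt{K-\varphi}\le2\sqrt K$ gives $\varphi\le m+16q\sqrt K$. This bound is trivial if $\varphi\le m$. As $\kappa\downarrow0$, the events that it holds decrease to the event in the theorem. ∎

The error term grows only like $\sqrt K$, so it becomes negligible when $k$ and $m$ grow in proportion. We use the following notion to state the resulting complexity.

**Definition 6.** *A problem is* strongly in $\mathsf{RNC}^2$ with parameter $N$ *if it has an algorithm with these properties:*

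1. *On real inputs it uses $N^{O(1)}$ random bits, arithmetic operations and comparisons, arranged in $O(\log^2N)$ rounds.*
2. *It returns a correct answer with probability at least $1/2$, and otherwise reports failure.*
3. *On rational inputs of bit length $L$ it is implemented by uniform Boolean circuits of size $(N+L)^{O(1)}$ and depth $O(\log^2(N+L))$.*

**Theorem 3.** *For arbitrary $A_1,\dots,A_s\in\mathbb{R}^{p\times q}$, finding an $\epsilon$-balanced matrix is strongly in $\mathsf{RNC}^2$ with parameter $N=p+q+s+\lceil1/\epsilon\rceil$. Hence so is finding an $\epsilon$-scaling or a shrunk subspace.*

*Proof.* Run the random kernel algorithm with
$$c=\lceil2q/\epsilon\rceil,\qquad b=256\,c\,q^5(s+2pq),\qquad k=qcb,\qquad m=(pc+1)b .$$
Then $t\ge qb-1$ and $K\le sk+q^2m\le bcq(s+2pq)$, so $16q\sqrt K\le b/q$. By Theorem 2, $\|\Psi(X)\|\le m+b/q$ with probability at least $9/10$. We show that $X$ is then $\epsilon$-balanced.

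Condition (a) holds because
$$\|\Lambda(X)\|\le\frac{m+b}{k}=\frac pq\Big(1+\frac2{pc}\Big)\le\frac pq\Big(1+\frac\epsilon q\Big).$$
For (b), let $\rho=\operatorname{rank}X$ and suppose $\operatorname{rank}\Phi(XX^\top)\ge p\rho/q$. Since $\Psi(X)$ has rank at most $\rho$,
$$pcb\rho+qb-1\le\operatorname{tr}\Psi(X)\le\rho\,(pcb+b+b/q).$$
For $\rho\le q-1$ this would give $qb-1\le qb-b/q$, which is false as $b>q$. So $\rho=q$.

Computing $X$ and testing whether it is $\epsilon$-balanced take a constant number of stages of the linear algebra of Section 2, on matrices of order $N^{O(1)}$. We report failure if the test fails. The ranks computed in the test also tell us whether the column space of $X$ is shrunk. If it is not, $XX^\top$ is an $\epsilon$-scaling by Lemma 2.

It remains to replace the Gaussian variables by random bits. The formulas used depend only on the nullities of (2) and of $\Phi(XX^\top)$, for which there are $N^{O(1)}$ possibilities. For each possibility, the quantities tested are rational functions of degree $N^{O(1)}$ in the entries of the $G_j$ and $Z$. Acceptance is thus determined by the signs of $N^{O(1)}$ polynomials of degree $N^{O(1)}$. So, whatever the input, the accepting set meets every axis-parallel line in $N^{O(1)}$ intervals.

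Replace the Gaussian variables one at a time by sums of $n_0$ independent random signs, divided by $\sqrt{n_0}$. By the Berry–Esseen theorem this changes the probability of any interval by $O(n_0^{-1/2})$. The acceptance probability therefore changes by at most $N^{O(1)}n_0^{-1/2}$ in total. For a suitable perfect square $n_0=N^{O(1)}$, it stays above $1/2$. ∎

## 4 Deep Points in Parallel

We now return to point sets. For vectors $a_1,\dots,a_n\in\mathbb{R}^p$, take $q=s=n$ and $A_i=a_ie_i^\top$, where $e_i$ is the $i$th unit vector of $\mathbb{R}^n$. If $X$ has rows $x_1^\top,\dots,x_n^\top$, then (2) is exactly the tensor Radon system (1) with $R_i=G_i$.

**Definition 7.** *An* $\epsilon$-Forster transform *of nonzero vectors $a_1,\dots,a_n\in\mathbb{R}^p$ is given by a matrix $S\succ0$ for which the unit vectors $u_i=S^{-1/2}a_i/|S^{-1/2}a_i|$ satisfy*
$$\frac1{1+\epsilon}\,I\preceq\frac pn\sum_iu_iu_i^\top\preceq\frac1{1-\epsilon}\,I .$$

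**Theorem 4.** *Both of the following problems are strongly in $\mathsf{RNC}^2$.*

*(i) Given nonzero $a_1,\dots,a_n\in\mathbb{R}^p$, find the matrix $S$ of an $\epsilon$-Forster transform, or a subspace $W$ containing more than $n\dim W/p$ of the vectors. The parameter is $n+p+\lceil1/\epsilon\rceil$.*

*(ii) Given $z_1,\dots,z_n\in\mathbb{R}^d$, find a point of depth at least $n/(2d+2)$. The parameter is $n+d$.*

*Proof.* Compute an $\epsilon$-balanced $X$ by Theorem 3, and put
$$S=\Phi(XX^\top)=\sum_i|x_i|^2a_ia_i^\top,\qquad \ell_i=|x_i|^2\,a_i^\top S^+a_i .$$
Then $\Lambda(X)=\sum_i(a_i^\top S^+a_i)\,x_ix_i^\top$, and its $i$th summand has norm and trace $\ell_i$. Therefore
$$\ell_i\le\ell:=\Big(1+\frac\epsilon n\Big)\frac pn\qquad\text{and}\qquad\sum_i\ell_i=\operatorname{rank}S . \tag{3}$$

(i) If $\operatorname{rank}S=p$, then (3) puts every $\ell_i$ between $(1-\epsilon)p/n$ and $(1+\epsilon)p/n$. Since $\sum_i\ell_iu_iu_i^\top=I$, the matrix $S$ gives an $\epsilon$-Forster transform. If $\operatorname{rank}S<p$, either alternative in (b) gives $\operatorname{rank}S<\frac pn\operatorname{rank}X$. The range $W$ of $S$ contains every $a_i$ with $x_i\ne0$. There are at least $\operatorname{rank}X>n\dim W/p$ such indices.

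(ii) Take $a_i=(z_i,1)$, $p=d+1$ and $\epsilon=1/4$, and let $\eta=1/(4n)$. To avoid square roots, compute weights with $|x_i|\le w_i\le(1+\eta)|x_i|$. For $x_i\ne0$ we have $|x_i|^2/|x_i|_\infty^2\in[1,m]$, so polynomially many parallel comparisons with squares of multiples of $\eta$ suffice. Return $z=\sum_iw_iz_i/\sum_iw_i$.

Let $f$ be affine with $f(z)\ge0$, write $f(z_i)=v^\top a_i$, and let $h=|\{i\mid f(z_i)\ge0\}|$. Put $y_i=|x_i|f(z_i)$. The vector $|x_i|a_i$ lies in the range of $S$, so Cauchy–Schwarz gives
$$y_i^2\le\ell_i\,v^\top Sv=\ell_i|y|^2\le\ell\,|y|_\infty|y|_1 .$$
Hence $|y|_\infty\le\ell|y|_1$. The vector with entries $y_i'=w_if(z_i)$ then satisfies $|y'|_\infty\le(1+\eta)\ell|y'|_1$. Its entries have a nonnegative sum, and at most $h$ of them are positive. Thus
$$|y'|_1\le2h|y'|_\infty\le2h(1+\eta)\ell\,|y'|_1 .$$
If $y'\ne0$, this gives $2h(1+\eta)\ell\ge1$. If $y'=0$, then $f(z_i)=0$ whenever $x_i\ne0$, and (3) gives $h\ell\ge\operatorname{rank}S\ge1$. In both cases
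$$(2d+2)\,h\ge n(1+\eta)^{-2}>n-1 .$$
The left side is an integer, so it is at least $n$. ∎

## 5 Related Work

Clarkson et al. [1996] introduced iterated Radon points and showed that their quasi-polynomial tree can be evaluated in polylogarithmic parallel time. Their polynomial-time variant and its improvement by Har-Peled and Jones [2019] also reach depth $\Omega(n/d^2)$, using polynomially many rounds. Gärtner and Missura [2014] carried the tree over to convexity spaces. Kamp et al. [2017] used it to parallelise learning algorithms on quasi-polynomially many processors.

For sequential algorithms, Cherapanamjeri [2024] connected centrepoints to radial isotropy and computed points of depth $\Omega(n/d)$ up to an additive error in position. Dutta and Pisula [2026] obtained depth $\Omega(n/(d\log d\log\log d))$ by linear programming, and da Fonseca and Dutta [2026] study algorithms that use few Radon points. One recent preprint [arXiv:2612.19446] derives depth $\Omega(n/d)$ from Forster decompositions. Another [arXiv:2612.17339] computes exact Tverberg partitions, and hence points of depth $n/(d+1)$, in expected polynomial time. The idea of passing from radial isotropy to depth, used in Theorem 4(ii), is therefore not new. Our contribution is the way in which the weights are found, and the parallel time that results.

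Operator scaling was introduced by Gurvits [2004]. Garg et al. [2016, 2018] showed that alternating normalisation takes time polynomial in the dimensions, the bit length and $1/\epsilon$. Allen-Zhu et al. [2018] improved the last dependence to a polynomial in $\log(1/\epsilon)$. Operation counts independent of the bit length are known for matrix scaling [Linial et al., 2000] and for Forster transforms [Diakonikolas et al., 2023, Dadush and Ramachandran, 2024]. All these algorithms are iterative, with polynomial bounds on the number of iterations.

Tensoring lifted points with auxiliary vectors goes back to the proof of Tverberg's theorem by Sarkaria [1992]. There the auxiliary vectors must be chosen to suit the points, whereas ours are drawn in advance. The matrix of system (2) is known as a blow-up. The rank of a generic blow-up of polynomial size decides whether a shrunk subspace exists [Derksen and Makam, 2017], and blow-ups can be used to construct one [Ivanyos et al., 2018].

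Random matrices have also been linked to scaling asymptotically. The limiting equations for matrices with a variance profile are related to Sinkhorn scaling [Cook et al., 2018], and Mai and Speicher [2024] express the determinant of a matrix-valued semicircular element through the capacity of an operator. We know of no earlier result that obtains the scaling itself from a kernel vector, at a size independent of the entries of the input.

## 6 Conclusion

We replaced the iteration of Radon points by one linear system in a tensor space, and showed that a random system of this kind also solves approximate operator scaling. We end with the consequences for the two problems of Gärtner and Missura [2014], counting arithmetic operations and comparisons.

A function is quasiconcave if all sets $\{f>\vartheta\}$ are convex. To maximise such a function with failure probability $\delta$, their tree has height about $\log_2\log(1/\delta)$ and uses about $(\log1/\delta)^{\log_2(d+2)}$ samples. Theorem 4 makes this number linear in $d$ and in $\log(1/\delta)$ while keeping the parallel time polylogarithmic.

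**Corollary 1.** *Let $f:\mathbb{R}^d\to\mathbb{R}$ be measurable and quasiconcave, and let $\delta\in(0,1)$. Suppose a sampling oracle returns independent points, each satisfying $f\le\vartheta$ with probability at most $1/(4d+4)$. From $n=\lceil12(d+1)\ln(2/\delta)\rceil$ samples, and without evaluating $f$, a point with $f>\vartheta$ can be computed with probability at least $1-\delta$, using $n^{O(1)}$ operations in $O(\log^2n)$ rounds.*

*Proof.* Run $\lceil\log_2(2/\delta)\rceil$ copies of Theorem 4(ii) in parallel. All fail with probability at most $\delta/2$. If the output lies outside the convex set $\{f>\vartheta\}$, then so do at least $n/(2d+2)$ samples. By the Chernoff bound this has probability at most $e^{-n/(12d+12)}\le\delta/2$. ∎

In online convex programming, the adversary chooses a convex feasible set in each round. Each infeasible query is a mistake, and is answered with a cutting set that contains the feasible set but not the query. We take cutting sets to be closed and convex. The belief starts as a finite Borel measure $\mu$ on $\mathbb{R}^d$ and is halved outside each cutting set.

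**Corollary 2.** *Suppose the learner can sample from its normalised belief, and let $\delta\in(0,1)$. There is a learner for $T$ rounds that computes each query from $n=O(d^2\log(2d)+d\log(T/\delta))$ samples, using $n^{O(1)}$ operations in $O(\log^2n)$ parallel steps, with the following guarantee. With probability at least $1-\delta$, whenever some set of $\mu$-measure at least $\epsilon>0$ consists of points that are each infeasible in at most $M$ rounds, the number of mistakes satisfies*
$$m_T\le8(d+1)\Big(M\ln2+\ln\frac{\mu(\mathbb{R}^d)}{\epsilon}\Big).$$

*Proof.* Let $\alpha=1/(4d+4)$. Halfspaces have VC-dimension $d+1$, so the relative approximation theorem [Har-Peled and Sharir, 2011] applies to a sample of size $O(\alpha^{-1}(d\log\alpha^{-1}+\log(2T/\delta)))$. With probability at least $1-\delta/(2T)$, every closed halfspace of normalised belief below $\alpha$ contains less than a $2\alpha$ fraction of this sample.

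Query the point given by Theorem 4(ii), using $\lceil\log_2(2T/\delta)\rceil$ parallel copies. With probability at least $1-\delta$, in every round each closed halfspace containing the query then has normalised belief at least $\alpha$. After a mistake, one such halfspace is disjoint from the cutting set, so the total belief is multiplied by at most $1-\alpha/2$. The given set keeps belief at least $\epsilon2^{-M}$. Hence $\epsilon2^{-M}\le\mu(\mathbb{R}^d)\,e^{-\alpha m_T/2}$, which is the claim. ∎

Our polynomials have large degree, so Theorems 3 and 4 are complexity results rather than practical algorithms. We leave open whether they can be derandomised, whether the work can be made polynomial in $\log(1/\epsilon)$, and whether the remaining factor two in the depth can be removed in polylogarithmic time.
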